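# SHARP SUPERRESOLUTION RATES IN KANTOROVICH METRIC FOR ALL POSITIVE MEASURES ON THE CIRCLE

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Let $\sigma$ be a finite positive measure on the circle whose Fourier coefficients of orders $|j|\le N$ are known with a Euclidean error at most $\epsilon$. We determine, up to absolute constants, the largest Kantorovich distance from $\sigma$ to a positive measure compatible with these data. It is $\epsilon$ plus the infimum of $\int|\psi|^2d\sigma+\epsilon\|\psi\|_4^2$ over the waves $\psi$ of bandwidth $N$ whose *current* $\operatorname{Im}(\bar\psi\psi')$ is everywhere at least 1. This holds for every $\sigma$, every $N\ge1$ and every $\epsilon\ge0$. For exact data and Ahlfors regular $\sigma$, we deduce the exact order of the error in terms of the Green function of the support.

## 1. Introduction.

A finite positive measure $\sigma$ on $\mathbb T=\mathbb R/2\pi\mathbb Z$ is observed through its moments $\hat\sigma(j)=\int e^{-ijx}d\sigma(x)$, $|j|\le N$, with noise of size $\epsilon$. The data cannot distinguish it from the members of

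$$\mathcal S_N(\sigma,\epsilon):=\Big\{\mu\ge0:\ \sum_{|j|\le N}|\hat\mu(j)-\hat\sigma(j)|^2\le\epsilon^2\Big\}.$$

The total mass is one of the noisy moments. We measure errors by

$$\|\nu\|_W:=\sup\Big\{\int f\,d\nu:\ f\text{ is 1-Lipschitz},\ |f|\le\pi\Big\}.$$

For the difference of two measures of equal mass, this is their Kantorovich (1-Wasserstein) distance. Our subject is the *Kantorovich radius*

$$R_N(\sigma,\epsilon):=\sup_{\mu\in\mathcal S_N(\sigma,\epsilon)}\|\mu-\sigma\|_W .$$

Any method which returns a positive measure fitting the data within $\epsilon$ has error at most $R_N(\sigma,2\epsilon)$. No method can guarantee less than $R_N(\sigma,\epsilon)/2$ for all members of $\mathcal S_N(\sigma,\epsilon)$. For a probability measure the radius is always $O(1/N+\epsilon)$, and superresolution means that it is much smaller than $1/N$.

Doukhan and Gamboa [9] asked for precise rates in this phenomenon. For general moment systems and a fixed finitely supported $\sigma$, they obtained the Prokhorov rate $\epsilon^{1/3}$ under nondegeneracy assumptions. Their constants and their range of $\epsilon$ depend on $\sigma$ and on the system, and they raised the question of evaluating them in the trigonometric case.

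Much later work concerns sparse measures. In [17] the sources obey a local counting condition, while [7] and [2] treat colliding sources. In [22] the rates are uniform over measures with a given number of atoms. The bounds of [10] and [14] extend to general measures through the error of a sparse approximation. Without sparsity, the worst case order $1/N$ is studied in [4].

For an individual measure and exact data, the classical tool is the Chebyshev–Markov–Stieltjes inequalities [13]. They bound the radius by the integral of the Christoffel function; see [5] for such a posteriori bounds on the line. This integral can be too large by a factor $\sqrt N$ (Example 3 in Section 4.3). Karlsson and Georgiou [12] compute the diameter of the uncertainty set exactly, but for a metric defined by Poisson smoothing at a fixed scale. We know of no earlier two-sided estimate of $R_N$ valid for all measures.

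Call *wave* an element of

$$V_N:=\operatorname{span}_{\mathbb C}\{e^{i(j-N/2)x}:\ 0\le j\le N\}.$$

Its *current* $J_\psi:=\operatorname{Im}(\bar\psi\psi')$ is the Wronskian of its real and imaginary parts. With norms taken for the uniform probability $P$ on $\mathbb T$, set

$$\mathcal E_N(\sigma,\epsilon):=\epsilon+\inf\Big\{\int|\psi|^2d\sigma+\epsilon\|\psi\|_4^2:\ \psi\in V_N,\ J_\psi\ge1\text{ on }\mathbb T\Big\}.$$

Our main result (Theorem 4.4) is that, for an absolute constant $c>0$ and all $\sigma$, $N$, $\epsilon$,

$$c\,\mathcal E_N(\sigma,\epsilon)\le R_N(\sigma,\epsilon)\le16\,\mathcal E_N(\sigma,\epsilon).\tag{1}$$

No sparsity, separation or smallness of the noise is required. As in [9], the certificate is one nonnegative polynomial which is small on $\sigma$, here $|\psi|^2$. The condition on the current replaces both the concentration and the rank assumptions of [9], and it loses only a constant factor. In particular the radius, which is the maximum of a convex function, can be computed up to an absolute factor by a semidefinite program. Our setting is narrower than that of [9]: we treat the trigonometric system in dimension one, and we claim no analogue of (1) for the Prokhorov radius.

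Section 2 collects facts on trigonometric polynomials with real zeros. Section 3 derives the upper bound from a weighted Jackson theorem. In Section 4 the optimality conditions of a related convex problem produce two distant measures with the same moments, and (1) follows. In Section 5 we evaluate $R_N(\sigma,0)$ for Ahlfors regular measures, such as the Cantor measure.

## 2. Trigonometric polynomials with real zeros.

**2.1.** *Assumptions and notations.* Throughout, $N\ge1$ and $\mathcal P_N$ is the space of real trigonometric polynomials of degree at most $N$. The space $V_N$ is stable under conjugation, and the product of two real waves lies in $\mathcal P_N$. We write $z=x+iy$. Until Section 5, the constants $c$, $C$ and those implied by $\lesssim$ and $\asymp$ are absolute. Put

$$\kappa(z):=\frac1{4\sin^2(z/2)}=\sum_{m\in\mathbb Z}\frac1{(z-2\pi m)^2}.$$

In this section $Q$ is a real trigonometric polynomial of degree $n\ge1$ with $2n$ simple real zeros per period. We list them increasingly as $(t_k)_{k\in\mathbb Z}$. Sums over $j$ or $k$ run over one period unless otherwise stated. By Rolle's theorem, $Q'$ has one simple zero $c_j$ in each interval $(t_j,t_{j+1})$, and it has no other zero. Define

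$$\ell_j:=\Big(\sum_k\kappa(c_j-t_k)\Big)^{-1/2},\qquad F_j:=\frac1{2\pi}\int_{-\infty}^{\infty}\frac{dy}{Q(c_j+iy)} .$$

**2.2.** *Zeros and critical points.* Part b) of the next lemma is the periodic form of the doubly stochastic relation between zeros and critical points (see [16], [18]).

LEMMA 2.1. *a) If $S\in\mathcal P_{n-1}$, then*

$$\sum_k\frac{S(t_k)}{Q'(t_k)}=0,\qquad \Big(\frac SQ\Big)'(x)=-\sum_k\frac{S(t_k)}{Q'(t_k)}\,\kappa(x-t_k).$$

*b) For every $k$, $\ \sum_j\ell_j^2\,\kappa(t_k-c_j)=1$.*

PROOF OF LEMMA 2.1. Consider a rational function of $e^{iz}$ with finite limits at $\pm i\infty$ and with simple poles $a$, of residues $\rho_a$. By Liouville's theorem its derivative is $-\sum_a\rho_a\kappa(z-a)$. Applied to $S/Q$, this gives the second formula of a). The first is the residue theorem, since $S/Q$ vanishes at $\pm i\infty$.

Applied to $Q'/Q$, the same remark gives $(Q'/Q)'(c_j)=-\ell_j^{-2}$. Hence $Q/Q'$ has residue $-\ell_j^2$ at $c_j$, and $(Q/Q')'(z)=\sum_j\ell_j^2\kappa(z-c_j)$. At $z=t_k$ the left side equals 1. ∎

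LEMMA 2.2. *For every $j$:*

*a) $F_j-F_{j-1}=1/Q'(t_j)$.*

*b) $0\le F_jQ(c_j)\le\ell_j$.*

*c) $|x-c_j|\,|Q(x)|\le\ell_j|Q(c_j)|$ for $x\in(t_j,t_{j+1})$.*

*d) $|Q'(t_j)|^{-1}\le|Q'(t_{j-1})|^{-1}+|Q'(t_{j+1})|^{-1}$.*

PROOF OF LEMMA 2.2. a) is the residue theorem. Put $\xi_k=1/(c_j-t_k)$ for $k\in\mathbb Z$, so that $\sum_{\mathbb Z}\xi_k^2=\ell_j^{-2}$. Since $Q'(c_j)=0$, Hadamard's factorization reads

$$\frac{Q(c_j+z)}{Q(c_j)}=\prod_{k\in\mathbb Z}(1+z\xi_k)e^{-z\xi_k}.\tag{2}$$

b) We use Schoenberg's description of Pólya frequency functions [20]. By (2), $Q(c_j)/Q(c_j+iy)=\mathbb E\,e^{-iyX}$, where $X=\sum_{\mathbb Z}\xi_k(X_k-1)$ and the $X_k$ are independent standard exponential variables. By Fourier inversion, $F_jQ(c_j)$ is the density of $X$ at 0. This density is log-concave, with variance $\ell_j^{-2}$. A log-concave density of variance 1 is bounded by 1 ([15], Lemma 5.5), which gives b).

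c) For $s>-1$ we have $(1+s)(1+s^2/4)\le e^s$. To see this, use the Taylor polynomial of $e^s$ of order 3 if $s<0$ and of order 4 if $s\ge0$. Thus (2) yields

$$\frac{|Q(c_j)|}{|Q(x)|}\ge1+\frac{(x-c_j)^2}{4\ell_j^2}\ge\frac{|x-c_j|}{\ell_j}.$$

d) By b) the signs of the $F_j$ alternate. So a) gives $|Q'(t_j)|^{-1}=|F_{j-1}|+|F_j|$ for every $j$, and d) follows. ∎

## 3. Upper bounds for the Kantorovich radius.

LEMMA 3.1. *Let $Q$ be as in Section 2, with $n=N+1$, and let $\psi\in V_N$ satisfy $J_\psi\ge1$. For every 1-Lipschitz function $f$ on $\mathbb T$,*

$$\Big|\sum_k\frac{f(t_k)}{Q'(t_k)}\Big|\le8\sum_k b_k,\qquad\text{where } b_k:=\frac{|\psi(t_k)|^2}{|Q'(t_k)|}.$$

PROOF OF LEMMA 3.1. Fix a real $x$ with $Q(x)\ne0$. Multiplying $\psi$ by a unimodular constant, we may assume that $\psi(x)$ is real. The polynomial $S=\operatorname{Re}\psi\cdot\operatorname{Im}\psi\in\mathcal P_N$ then satisfies $S(x)=0$, $S'(x)=J_\psi(x)$ and $|S|\le|\psi|^2/2$. Lemma 2.1 a) gives

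$$\frac{J_\psi(x)}{|Q(x)|}\le\frac12\sum_kb_k\,\kappa(x-t_k).\tag{3}$$

Let $\Delta_j=t_{j+1}-t_j$, and let $x_j$ be the midpoint of the longer of $[t_j,c_j]$ and $[c_j,t_{j+1}]$. Then $|x_j-c_j|\ge\Delta_j/4$. Also $|x_j-t_k|\ge|c_j-t_k|/2$ for all $k\in\mathbb Z$, so $\kappa(x_j-t_k)\le4\kappa(c_j-t_k)$. From Lemma 2.2 b), c) and (3),

$$\Delta_j|F_j|\le\frac{\Delta_j\ell_j}{|Q(c_j)|}\le\frac{4\ell_j^2}{|Q(x_j)|}\le8\sum_kb_k\,\ell_j^2\kappa(c_j-t_k).$$

By Lemma 2.1 b), $\sum_j\Delta_j|F_j|\le8\sum_kb_k$. Finally, Lemma 2.2 a) and a summation by parts show that $\sum_kf(t_k)/Q'(t_k)=\sum_jF_j\,(f(t_j)-f(t_{j+1}))$. ∎

We obtain a weighted Jackson theorem. The classical one, up to its constant, is the case $\psi=\sqrt{2/N}\,e^{iNx/2}$.

THEOREM 3.2. *Let $\psi\in V_N$ satisfy $J_\psi\ge1$. For every 1-Lipschitz $f$ there is $p\in\mathcal P_N$ such that $|f-p|\le8|\psi|^2$ on $\mathbb T$.*

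PROOF OF THEOREM 3.2. The function $T=|\psi|^2$ is positive, because $J_\psi\ge1$. Let $p$ minimize $\eta=\max|f-p|/T$. Apply Chebyshev's alternation theorem ([8], Chapter 3) to the Haar space $\mathcal P_N/T$. It gives $2N+2$ points $t_k$ of $\mathbb T$ at which $(f-p)/T$ takes the values $\pm\eta$ alternately. Put $Q(z)=\prod_k\sin\frac{z-t_k}2$. The signs of $Q'(t_k)$ alternate too, so by Lemma 2.1 a)

$$\eta\sum_kb_k=\Big|\sum_k\frac{(f-p)(t_k)}{Q'(t_k)}\Big|=\Big|\sum_k\frac{f(t_k)}{Q'(t_k)}\Big|.$$

Lemma 3.1 gives $\eta\le8$. ∎

COROLLARY 3.3. *For all $\sigma$, $N$ and $\epsilon$, $\ R_N(\sigma,\epsilon)\le16\,\mathcal E_N(\sigma,\epsilon)$.*

PROOF OF COROLLARY 3.3. Take $f$, $p$, $T$ as above, with $|f|\le\pi$. The polynomial $S=p+8T$ satisfies $f\le S\le f+16T$. For $\mu\in\mathcal S_N(\sigma,\epsilon)$, positivity and the Cauchy–Schwarz inequality give

$$\int f\,d(\mu-\sigma)\le\int S\,d(\mu-\sigma)+16\int T\,d\sigma\le\epsilon\,(\pi+16\|T\|_2)+16\int T\,d\sigma .\qquad∎$$

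## 4. Lower bounds for the Kantorovich radius.

**4.1.** *Outer waves.* Let $T\in\mathcal P_N$ be nonnegative and not identically zero. By the Fejér–Riesz theorem, $T=|\psi_T|^2$ on $\mathbb R$, where

$$\psi_T(z)=a\prod_{k=1}^N\big(e^{-iz/2}-\alpha_ke^{iz/2}\big),\qquad a>0,\ |\alpha_k|\le1.\tag{4}$$

For $y>0$, let $P_z$ be the Poisson measure on $\mathbb T$ of the point $w=e^{iz}$ of the unit disc. Then

$$\log|\psi_T(z)|^2=Ny+\int\log T\,dP_z,\tag{5}$$

$$v(z):=\partial_y\log|\psi_T(z)|=\frac12\sum_{k=1}^N\frac{1-|\alpha_kw|^2}{|1-\alpha_kw|^2}\ \ge\ \frac12\tanh\frac y2 .\tag{6}$$

The function $v$ is positive and harmonic in the upper half-plane.

DEFINITION 4.1. $\mathcal T_N$ is the set of those $T$ for which $|\psi_T(x+iy)|^2\ge y$ for all $x$ and all $y>0$. We put $e_N(\sigma):=\inf_{T\in\mathcal T_N}\int T\,d\sigma$.

By (5), $\mathcal T_N$ is convex and contains the constant $1/N$. It is closed by Fatou's lemma.

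LEMMA 4.2. *If $T\in\mathcal T_N$, then $T>0$ on $\mathbb T$ and the wave $\overline{\psi_T}$ has current at least $1/32$.*

PROOF OF LEMMA 4.2. Fix $x$. As a function of $y>0$, each factor $\varphi$ in (4) satisfies $\varphi''=\varphi/4$, so $|\varphi|''\ge\operatorname{Re}(\bar\varphi\varphi'')/|\varphi|\ge0$. Moreover $|\varphi|$ is increasing. Hence $y\mapsto|\psi_T(x+iy)|$ is convex. It lies above the concave function $\sqrt y$, so an affine function separates them:

$$\sqrt y\le a_0+a_1y\le|\psi_T(x+iy)|,\qquad y>0 .$$

The left inequality forces $a_0,a_1>0$ and $4a_0a_1\ge1$. Therefore $T(x)>0$ and $\int_0^\infty|\psi_T(x+iy)|^{-2}dy\le4$. By Cauchy's theorem on a half-strip, $|\int_I\psi_T^{-2}dx|\le8$ for every real interval $I$.

On $\mathbb R$ write $\overline{\psi_T}=\sqrt T\,e^{i\theta}$. By the Cauchy–Riemann equations and (6), $\theta'=v>0$, and $\theta$ increases by $N\pi$ over a period. The current is $J=T\theta'$. If $\theta$ increases by $\pi/3$ on $I$, the argument of $\psi_T^{-2}$ stays within $\pi/3$ of a constant there, so $\int_Idx/T\le16$. Consequently $\int_Idx/T\le96$ if $\theta$ increases by $2\pi$ on $I$.

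Regard $J$ as a function of $\theta$, fix $\theta_0$, and let $0<\beta<\pi$. The function $Q=T\sin(\theta-\theta_0)\sin(\theta-\theta_0-\beta)$ is a product of two real waves. It has $2N$ simple zeros per period, at which $|Q'|=J\sin\beta$. By Lemma 2.2 d),

$$\frac1{J(\theta_0)}\le\frac1{J(\theta_0+\beta-\pi)}+\frac1{J(\theta_0+\beta)} .$$

Integrate over $\beta$ and use $d\theta/J=dx/T$. This gives $\pi/J(\theta_0)\le96$. ∎

**4.2.** *Two distant measures with the same moments.*

THEOREM 4.3. *If $\sigma$ has infinite support, there are $\mu_+,\mu_-\in\mathcal S_N(\sigma,0)$ with $\|\mu_+-\mu_-\|_W\ge c\,e_N(\sigma)$.*

PROOF OF THEOREM 4.3. 1) *Optimality conditions.* The functional $\int T\,d\sigma$ is coercive on nonnegative polynomials, so some $T\in\mathcal T_N$ attains $e_N(\sigma)$. Since $T>0$, the function $\log(|\psi_T|^2/y)$ tends to $+\infty$ as $y\to0$ or $y\to\infty$, uniformly in $x$. Its zero set $Z\subset\mathbb T\times(0,\infty)$ is therefore compact.

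For $S\in\mathcal P_N$ put $\Lambda_z(S)=\int(S/T)\,dP_z$. Replacing $T$ by $T+tS$ adds $t\Lambda_z(S)+O(t^2)$ to (5), uniformly in $z$. So if $\Lambda_z(S)>0$ for all $z\in Z$, then $T+tS\in\mathcal T_N$ for small $t>0$, and hence $\int S\,d\sigma\ge0$. Taking $S=-T$ shows that $Z$ is not empty.

As $\Lambda_z(T)=1$, the same conclusion holds when $\Lambda_z(S)\ge0$ on $Z$, and the convex cone generated by the compact set $\{\Lambda_z:z\in Z\}$ is closed. By the bipolar theorem, there are finitely many $z_i\in Z$ and $m_i>0$ with $\int S\,d\sigma=\sum m_i\Lambda_{z_i}(S)$ on $\mathcal P_N$. Writing $w_i=e^{iz_i}$, this means

$$\frac UT\,P\in\mathcal S_N(\sigma,0),\qquad U(x):=\sum_im_i\frac{1-|w_i|^2}{|1-\bar w_ie^{ix}|^2},\qquad\sum_im_i=e_N(\sigma).\tag{7}$$

Each $z_i$ minimizes $|\psi_T|^2/y$. With $y_i=\operatorname{Im}z_i$, it follows that

$$2y_i\,v(z_i)=1,\tag{8}$$

and then (6) gives $y_i<2$.

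2) *The points $z_i$ are sparse.* To each dyadic arc $I$ of $\mathbb T$ attach the box $I\times(|I|/2,|I|]$. Let $\mathcal I$ be the family of arcs whose box contains some $z_i$. For $I\in\mathcal I$, let $z_I$ be one of these points, $y_I$ its height, and $m_I$ the total weight of the points in the box.

Let $I\in\mathcal I$ and $0<y\le|I|$. For every real $t$,

$$\int_I\frac{y\,dx}{|x+iy-t|^2}\lesssim|I|\,\frac{y_I}{|z_I-t|^2},$$

as one sees by distinguishing whether $\operatorname{dist}(t,I)\le|I|$ or not. The Poisson representation of $v$ in the half-plane and (8) then give $\int_Iv(x+iy)\,dx\lesssim|I|\,v(z_I)\lesssim1$.

On the other hand, (8) and Harnack's inequality give $\int_{I'}v(x+i|I'|)\,dx\gtrsim1$ for every $I'\in\mathcal I$. So $I$ contains a bounded number of arcs of $\mathcal I$ of each length, and $\sum_{I'\in\mathcal I,\,I'\subset I}|I'|\lesssim|I|$. Carleson's embedding argument now shows that every measurable $\phi\ge0$ satisfies

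$$\sum_{I\in\mathcal I}|I|\inf_I\phi\lesssim\int_{\mathbb T}\phi\,dx.\tag{9}$$

Indeed, the maximal arcs of $\mathcal I$ contained in $\{\phi>s\}$ are disjoint. Hence all the arcs of $\mathcal I$ contained in that set have total length $\lesssim|\{\phi>s\}|$, and we integrate over $s$.

3) *The perturbation.* Let $h$ be the outer function in the unit disc with boundary modulus $U$. It is holomorphic across the circle. The logarithm of a sum of squared moduli of holomorphic functions is subharmonic, so

$$|h(w)|\ge\sum_im_i\frac{1-|w_i|^2}{|1-\bar w_iw|^2},\qquad\text{and in particular}\quad|h(e^{iz_I})|\gtrsim\frac{m_I}{|I|}.\tag{10}$$

By (4), $e^{iz}h(e^{iz})\psi_T(z)^{-2}$ is a power series in $e^{iz}$ containing only powers $\ge N+1$. Let $H$ be its periodic primitive of mean zero. On $\mathbb R$ we have $|H'|=U/T$. So, by (7), for every real $\alpha$ the measures

$$\mu_\pm:=\big(U/T\pm\operatorname{Re}(e^{i\alpha}H')\big)P$$

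are positive and belong to $\mathcal S_N(\sigma,0)$.

Put $F=\operatorname{Re}(e^{i\alpha}H)$. Test $\mu_+-\mu_-$ against the periodic function which vanishes at 0 and has derivative $-\frac12(\operatorname{sign}F-\int\operatorname{sign}F\,dP)$. Since $F$ has mean zero, this gives $\|\mu_+-\mu_-\|_W\ge\|F\|_1$. Averaging over $\alpha$, we find an $\alpha$ for which

$$\|\mu_+-\mu_-\|_W\ge\frac2\pi\|H\|_1 .$$

Because $|\psi_T(z_I)|^2=y_I<2$, (10) gives $|H'(z_I)|\gtrsim m_I/|I|^2$. Let $H^*(x)$ be the supremum of $|H|$ on the cone $\{x'+iy':|x'-x|\le6y'\}$. For $x\in I$, this cone contains the disc of centre $z_I$ and radius $y_I/2$. Cauchy's estimate therefore gives $m_I\lesssim|I|\inf_IH^*$. The Hardy–Littlewood maximal theorem ([11], Chapter II) states that $\|H^*\|_1\lesssim\|H\|_1$. With (7) and (9) we conclude that

$$e_N(\sigma)=\sum_{I\in\mathcal I}m_I\lesssim\|H^*\|_1\lesssim\|H\|_1\lesssim\|\mu_+-\mu_-\|_W.\qquad∎$$

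**4.3.** *Main theorem.*

THEOREM 4.4. *There is an absolute constant $c>0$ such that, for every finite positive measure $\sigma$ on $\mathbb T$, every $N\ge1$ and every $\epsilon\ge0$,*

$$c\,\mathcal E_N(\sigma,\epsilon)\le R_N(\sigma,\epsilon)\le16\,\mathcal E_N(\sigma,\epsilon).$$

*Moreover,*

$$R_N(\sigma,\epsilon)\asymp\epsilon+\inf_{T\in\mathcal T_N}\Big(\int T\,d\sigma+\epsilon\|T\|_2\Big).\tag{11}$$

PROOF OF THEOREM 4.4. Let $M$ be the infimum in (11). By Corollary 3.3 and Lemma 4.2, $R_N\le16\,\mathcal E_N\le16(\epsilon+32M)$. It remains to prove $R_N\gtrsim\epsilon+M$.

Let $\epsilon>0$. The measure $\sigma+\epsilon P$ shows that $R_N\ge\pi\epsilon$. For $T\ge0$, $\epsilon\|T\|_2$ is the maximum of $\int T\zeta\,dP$ over the weakly compact convex set $\{\zeta\ge0:\|\zeta\|_2\le\epsilon\}$. Since $\mathcal T_N$ is convex, the minimax theorem provides such a $\zeta$ with $e_N(\sigma+\zeta P)=M$.

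The measure $\sigma'=\sigma+\frac12(\zeta+\epsilon)P$ has infinite support, and $e_N(\sigma')\ge M/2$. By Bessel's inequality, $\mathcal S_N(\sigma',0)\subset\mathcal S_N(\sigma,\epsilon)$. Theorem 4.3 gives $2R_N(\sigma,\epsilon)\ge cM/2$.

Finally, $R_N(\sigma,\epsilon)\to R_N(\sigma,0)$ as $\epsilon\to0$ by weak compactness, while $M\ge e_N(\sigma)$. This settles the case $\epsilon=0$. ∎

COROLLARY 4.5. *a) $R_N(\sigma,\epsilon)$ is within absolute factors of the value of a semidefinite program with matrices of order $O(N)$, whose data are $\epsilon$ and $\hat\sigma(j)$, $|j|\le N$.*

*b) For any finite family of positive measures, $R_N(\sum_i\sigma_i,0)\gtrsim\sum_iR_N(\sigma_i,0)$, with a constant independent of the number of terms.*

*c) For any probability measure $\tau$, $\ R_N(\sigma*\tau,\epsilon)\gtrsim R_N(\sigma,\epsilon)$.*

PROOF OF COROLLARY 4.5. a) In the definition of $\mathcal E_N$, replace $|\psi|^2$ and $J_\psi$ by finite sums $\sum|\psi_r|^2$ and $\sum J_{\psi_r}$. Both are linear in a positive semidefinite matrix of order $N+1$. The constraint $\sum J_{\psi_r}-1\ge0$ is semidefinite representable by the Fejér–Riesz theorem. The new value is at most $\mathcal E_N$. It is at least $R_N/16$, because (3) may be summed over $r$ and the rest of Section 3 is unchanged.

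b), c) As an infimum of linear functionals, $\mathcal E_N(\cdot,0)$ is superadditive. The class of admissible waves is translation invariant, so $\mathcal E_N(\sigma*\tau,\epsilon)\ge\mathcal E_N(\sigma,\epsilon)$. ∎

EXAMPLES. Here $\sigma$ is a probability measure and $0<\epsilon\le1$.

1) The wave $\sqrt{2/N}\,e^{iNx/2}$ gives $R_N(\sigma,\epsilon)\lesssim1/N+\epsilon$. This is the exact order for $\sigma=P$, since $\int J_\psi\,dP\le\frac N2\|\psi\|_2^2$.

2) Let $\sigma$ have $s\le N$ atoms $x_1,\dots,x_s$, with arbitrary positions and weights. Put

$$m=\lfloor N/s\rfloor,\qquad q(z)=\prod_j\sin\frac{m(z-x_j)}2,\qquad\eta=\frac2m\,\epsilon^{1/(2s)},\qquad T=\eta\,(1+q^2/\epsilon).$$

By subharmonicity, $|\psi_T(z)|^2\ge\eta(1+|q(z)|^2/\epsilon)\ge\eta(1+(y/\eta)^{2s})\ge y$. So (11) gives $R_N(\sigma,\epsilon)\lesssim\epsilon+s\,\epsilon^{1/(2s)}/N$, a bound of the type found in [17] and [22].

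3) Let $\sigma$ be uniform on the points $2\pi j/N$. The wave $a\cos\frac{Nx}2+\frac{2i}{Na}\sin\frac{Nx}2$ has current 1, and we take $a^2=\sqrt\epsilon/N$. Conversely, $J_\psi\ge1$ implies

$$1\le\int|\psi|^2d\sigma\int|\psi'|^2d\sigma\le\frac{N^2}2\|\psi\|_4^2\int|\psi|^2d\sigma.$$

Hence $R_N(\sigma,\epsilon)\asymp\epsilon+\sqrt\epsilon/N$. The same wave gives $R_N(\sigma+\epsilon P,0)\lesssim\sqrt\epsilon/N$. The reciprocal of the Christoffel function of $\sigma+\epsilon P$ is

$$\frac{N-1}{1+\epsilon}+\frac{2\cos^2(Nx/2)}{2+\epsilon}+\frac{2\sin^2(Nx/2)}\epsilon .$$

For $\epsilon\le1/N$ the Christoffel function thus has integral of order $\sqrt{\epsilon/N}$, which is $\sqrt N$ times larger.

## 5. Rates for regular measures.

**5.1.** *Assumptions and notations.* Now $\sigma$ is a probability measure with support $K$, Ahlfors regular of dimension $\gamma\in(0,1]$:

$$C_0^{-1}s^\gamma\le\sigma(B(x,s))\le C_0s^\gamma,\qquad x\in K,\ 0<s\le\pi .$$

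Constants may depend on $\gamma$ and $C_0$. Distances are taken on the cylinder $\mathbb C/2\pi\mathbb Z$, which $e^{iz}$ embeds in the Riemann sphere, and $d(z)=\operatorname{dist}(z,K)$. Let $\omega$ be the equilibrium measure of $K$. Let $G$ and $\omega_z$ be the Green function and the harmonic measure of the complement of $K$. The sum of the Green functions with poles at $\pm i\infty$ is

$$g(z)=\int\log\Big|\sin\frac{z-t}2\Big|^2d\omega(t)+\text{const}.$$

It is even in $y$ and increasing in $|y|$, and $g-|y|$ is bounded and nonnegative. Put $u=Ng$. For $x\in K$, define the *local resolution* $r(x)=r_N(x)\le1/N$ by

$$u(x+ir(x))=1 .$$

Level lines of Green functions are known to govern polynomial approximation and Christoffel functions in related settings; see [3] and [21]. Here they govern the radius itself.

THEOREM 5.1. *If $\sigma$ is Ahlfors regular, then for all $N\ge1$*

$$R_N(\sigma,0)\asymp\int r_N\,d\sigma .$$

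*If moreover $\gamma<1$, this is $O(N^{-1-\beta})$ for some $\beta=\beta(\gamma,C_0)>0$.*

The set $K$ is uniformly perfect, with capacity bounded below. We use two classical consequences (see [1], [19]).

(A) There is $b\in(0,1]$ with the following property. Let $x\in K$, and let $f$ be harmonic off $K$ in the disc $D(x,s)$, with $0\le f\le1$ and boundary value 0 on $K$. Then $f(z)\lesssim(|z-x|/s)^b$.

(B) For $z,z'$ of height at most 20, $\ G(z,z')=\log^+\big(d(z')/|z-z'|\big)+O(1)$.

LEMMA 5.2. *Let $x,t\in K$.*

*a) For $0<s\le s'\le20$, $\ \ s/s'\le u(x+is)/u(x+is')\lesssim(s/s')^b$.*

*b) If $s=r(x)+|t-x|$, then $s\asymp r(t)+|t-x|$, $\ r(t)/s\lesssim(r(x)/s)^b$ and $r(x)/s\lesssim(r(t)/s)^b$.*

PROOF OF LEMMA 5.2. a) The left inequality is Harnack's. Monotonicity in $|y|$ and Harnack's inequality give $u\lesssim u(x+is')$ on $D(x,s')$, so the right one follows from (A).

b) We have $u(t+is)\asymp u(x+is)\ge1$, so $r(t)\lesssim s$ by a). By symmetry, $s\asymp r(t)+|t-x|$. Using a) twice, $r(t)/s\lesssim1/u(t+is)\asymp1/u(x+is)\lesssim(r(x)/s)^b$. Exchanging $x$ and $t$ gives the last inequality. ∎

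**5.2.** *Proof of the rate.* The next lemma uses the standard discretization of a potential into unit masses (see for instance [6]).

LEMMA 5.3. *Let $N$ exceed a suitable constant. Let $z_0=\xi+iy_0$ with $0<y_0<2$, and let $x$ be a point of $K$ nearest to $z_0$. There is $\chi\in V_N$ with $|\chi(z_0)|=1$ and*

$$\int|\chi|^2d\sigma\lesssim r(x)^\gamma\Big(\frac{r(x)}{r(x)+d(z_0)}\Big)^2 .$$

PROOF OF LEMMA 5.3. We shall fix a large constant $k$, then a large constant $A$, and we assume $N\ge A$. Put $\delta=d(z_0)+Ar(x)<7$ and $z_1=\xi+i\delta$. By Lemma 5.2 a), $u(z_1)\gtrsim(\delta/r(x))^b\ge A^b$. For $A$ large in terms of $k$, we therefore have $u(z_1)\ge1$ and, by (B), $u\ge2kG(\cdot,z_1)$ on the circle $|z-z_1|=\delta/3$. By the maximum principle the latter inequality holds outside this circle as well.

Thus $u-2kG(\cdot,z_1)$ is nonnegative near $K$ and zero on $K$, hence subharmonic near $K$. This means that $\omega':=N\omega-k\omega_{z_1}$ is a positive measure. Its potential $\Pi(z)=\int\log|\sin\frac{z-t}2|^2d\omega'(t)$ equals

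$$u(z)-2k\Big(G(z,z_1)+\log\Big|\sin\frac{z-z_1}2\Big|\Big)+\text{const},$$

since the difference is bounded and harmonic on the cylinder. By (B), at heights at most 20,

$$\Pi(z)=u(z)-2k\log(\delta+|z-z_1|)+\text{const}+O(k).\tag{12}$$

Move from $\xi$ to $\xi+\pi$, and mark a point each time the $\omega'$-mass covered reaches a new positive integer. Do the same from $\xi$ to $\xi-\pi$. Let $\nu$ be the counting measure of the $n\le N$ marked points $t_j$, and put

$$q(z)=\prod_j\sin\frac{z-t_j}2,\qquad L=\log|q|^2-\Pi .$$

The distribution function of $\nu-\omega'$, started at $\xi$, is bounded by 1 in modulus. An integration by parts gives $|\nabla L(z)|\le C/y$ for $0<y\le20$, with $C$ absolute.

Also $L(z_1)\le L(z_0)$. Indeed $\nu(I)\le\omega'(I)$ for every arc $I$ centred at $\xi$, and the kernel $\log|\sin\frac{z_1-t}2/\sin\frac{z_0-t}2|^2$ is nonnegative and decreasing in $|t-\xi|$.

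Let $t\in K$, $z_t=t+ir(t)$ and $s=\delta+|t-x|$. By Lemma 5.2 and Harnack's inequality,

$$r(t)\lesssim s\asymp\delta+|z_t-z_1|,\qquad\Big(\frac s{r(t)}\Big)^b\lesssim u(t+is)\lesssim\frac s\delta\,u(z_1).$$

Join $z_1$ to $z_t$ by two vertical segments and a horizontal one at height $s$. The gradient bound gives

$$L(z_t)\le L(z_0)+C_1\log\big(2u(z_1)s/\delta\big),$$

with $C_1$ independent of $k$ and $A$. Fix $k\ge1+C_1/2$. Since $|q(t)|\le|q(z_t)|$ and $u(z_t)=1$, (12) yields

$$\Big|\frac{q(t)}{q(z_0)}\Big|^2\lesssim u(z_1)^{C_1}e^{-u(z_0)}\Big(\frac\delta s\Big)^2 .$$

If $d(z_0)\le r(x)$, then $\delta\asymp r(x)$ and $u(z_1)\lesssim1$. Otherwise $\delta\asymp d(z_0)$, and Harnack's inequality gives $u(z_0)\asymp u(z_1)\gtrsim(\delta/r(x))^b$. In both cases $u(z_1)^{C_1}e^{-u(z_0)}\lesssim(r(x)/\delta)^3$. By regularity, $\int(\delta/s)^2d\sigma(t)\lesssim\delta^\gamma$. As $\gamma\le1$, the wave $\chi(z)=e^{-i(N-n)(z-z_0)/2}q(z)/q(z_0)$ has the required properties. ∎

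PROOF OF THEOREM 5.1. By (11), it suffices to estimate $e_N(\sigma)$.

1) *Upper bound.* For bounded $N$ we have $r\gtrsim1$ and $e_N(\sigma)\le1$, so we may assume $N$ large. We use the notations of the proof of Theorem 4.3. For $\chi\in V_N$, the function $(\chi/\psi_T)^2h$ is holomorphic in $w=e^{iz}$ on the closed disc. By (7), its $L^1$ norm on the circle is $\int|\chi|^2d\sigma$. Its modulus at $z_I$ is thus $\lesssim|I|^{-1}\int|\chi|^2d\sigma$, and (10) gives

$$m_I\,|\chi(z_I)|^2\lesssim|I|\int|\chi|^2d\sigma .$$

Apply Lemma 5.3 at $z_0=z_I$. We obtain $m_I\lesssim|I|\inf_I\phi$, where

$$\phi(\xi):=\int\Big(\frac{r(t)}{r(t)+|t-\xi|}\Big)^2d\sigma(t).$$

To see this, restrict the integral to $B(x,r(x))$, where $r(t)\asymp r(x)$, and note that $|\xi-x|\le3d(z_I)$ for $\xi\in I$. By (7) and (9), $e_N(\sigma)\lesssim\int\phi\,d\xi\le2\int r\,d\sigma$.

2) *Lower bound.* Let $T\in\mathcal T_N$. By Vitali's lemma there are disjoint arcs $B(x_i,r_i)$, with $x_i\in K$ and $r_i=r(x_i)$, whose fivefold dilates cover $K$. Then $\int r\,d\sigma\lesssim\sum_ir_i^{1+\gamma}$. For $t\in K$ put

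$$M(t)=\sup_{D(t,r(t))}|\psi_T|^2,\qquad q_i(t)=1+\frac{|t-x_i|}{r_i},\qquad k=2+\frac1b .$$

Let $t_i$ maximize $Mq_i^{-k}$ on $K$. Since $M(x_i)\ge|\psi_T(x_i+ir_i)|^2\ge r_i$, we have $M(t_i)\ge r_i\,q_i(t_i)^k$. Maximality and the bound $r(t_i)\lesssim r_i+|t_i-x_i|$ give

$$T(t)\lesssim M(t_i)\big(1+|t-t_i|/r(t_i)\big)^k,\qquad t\in K.$$

By subharmonicity, $\log|\psi_T(z)|^2\le u(z)+\int\log T\,d\omega_z$. For $z\in D(t_i,2r(t_i))$ we have $u(z)\lesssim1$ and, by (A), $\omega_z(K\setminus B(t_i,s))\lesssim(r(t_i)/s)^b$. Hence $|\psi_T|^2\lesssim M(t_i)$ on that disc. It follows that

$$\int_{B(t_i,r(t_i))}T\,d\sigma\gtrsim r(t_i)^\gamma M(t_i).$$

Otherwise, rescaling and passing to a limit would produce a nonzero holomorphic function on $D(0,2)$ which vanishes almost everywhere for a nonzero atomless measure on $[-1,1]$.

By Lemma 5.2 b), $r(t_i)^\gamma\gtrsim r_i^\gamma q_i(t_i)^{-1/b}$, and $q_i\lesssim q_i(t_i)$ on $B(t_i,r(t_i))$. Therefore $r_i^{1+\gamma}\lesssim\int Tq_i^{-2}d\sigma$. The same lemma and the disjointness of the arcs give, for $t\in K$,

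$$\sum_iq_i(t)^{-2}\lesssim\sum_i\frac{r_i\,r(t)^b}{(r_i+|t-x_i|)^{1+b}}\lesssim\int\frac{r(t)^b\,dx}{(r(t)+|t-x|)^{1+b}}\lesssim1 .$$

Summing over $i$, we get $\int r\,d\sigma\lesssim\int T\,d\sigma$.

3) *The case $\gamma<1$.* Regularity then implies porosity: for $x\in K$ and $y\le1$, the arc $B(x,y)$ contains an arc of length $cy$ at distance at least $cy$ from $K$. On this arc $g\gtrsim g(x+iy)$ by Harnack's inequality. The Poisson formula

$$\varphi(y):=\frac{g(x+iy)}y=1+\frac1\pi\int_{\mathbb R}\frac{g(t)\,dt}{(t-x)^2+y^2}$$

now gives $\varphi(y/2)\ge(1+c)\varphi(y)$. Hence $g(x+iy)\gtrsim y^{1/(1+\beta)}$ for some $\beta>0$, that is, $r_N\lesssim N^{-1-\beta}$. ∎
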